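# A sharp threshold on the number of common noise scenarios for policy gradient learning in linear quadratic mean-field control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large population averages out idiosyncratic noise, but it sees only one path of the common noise. We ask how many paths a policy gradient (PG) method needs when they are drawn once and reused at every iteration. For every controllable discounted linear quadratic (LQ) mean-field model with state dimension $d$ and nondegenerate common noise, the threshold is $d+1$. With $d+1$ paths and a long horizon, PG finds a stabilizing gain from arbitrary initial gains, and this gain is asymptotically optimal as the discount rate $\beta$ tends to zero. With at most $d$ paths and small $\beta$, the sampled cost has local minima whose true cost is infinite, however long the paths are. In dimension one with one path, PG escapes from an unstable initial gain with probability $\beta^{3/16+o(1)}$.

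**Key words:** Mean-field control; common noise; policy gradient; sample average approximation; Gaussian analytic functions; persistence exponent.

## 1 Introduction

Frikha, Pham and Song [7] prove convergence of model-free PG for discounted LQ mean-field control with common noise. Their algorithm starts from a stabilizing policy and draws a new path of the common noise at each call to a population simulator. Common noise represents aggregate shocks, however, and often only a few scenarios for these are available. It is then natural to replay the same scenarios under every candidate policy. How many are needed, and can more agents or longer paths make up for having too few?

**Our main contributions.** Let $q$ be the number of scenarios.

- For $q\ge d+1$, the sampled cost is finite exactly on the stabilizing set, and PG reaches that set without a stabilizing initialization (Theorem 3.1). For small $\beta$, it converges to a gain with relative excess cost $O_{\mathbb P}(\beta)$ (Theorem 3.2).
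- For $q\le d$, these conclusions fail in every controllable model (Theorem 4.1). An unstable closed-loop pole can be cancelled by a zero of the Laplace transform of the sampled noise.
- The threshold counts restarts. It is the same for every population size (Remark 4.1), and one path replayed from $d+1$ dates is enough (Corollary 3.1).
- In the scalar case, we compute the exact exponent of the probability of success with one scenario (Theorem 5.1).

**Related works.** The PG results of [3, 5, 7] require a stabilizing initial policy and either exact gradients or fresh samples. The first requirement is removed in [11, 14] by solving a sequence of auxiliary problems. We use one objective and a fixed number of paths that does not grow with the accuracy.

Freezing the random inputs of a simulator is the PEGASUS method of Ng and Jordan [10], whose guarantees concern bounded rewards and many scenarios. Reppen and Soner [13] show that sufficiently rich policy classes learn to anticipate a fixed training set. Here anticipation occurs with a constant linear gain, on arbitrarily long paths. Liu [9] shows that LQ gradient flows can lose stability when the covariance is singular. Our covariance is nonsingular.

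Singular points of matrix-valued Gaussian analytic functions were studied by Krishnapur [8]. The persistence problem behind Theorem 5.1 comes from [4]. Its exponent was computed in [12] and [6], and we use the theorem of [6]. To our knowledge, the threshold and its connection with these objects are new.

**Outline.** Section 2 formulates the problem. Sections 3 and 4 treat the two sides of the threshold, and Section 5 gives two examples. The proofs are in the Appendix.

**Notations.**

- $\|\cdot\|$ is the Frobenius norm, $M:N=\operatorname{tr}(MN^\top)$, $[M,N]=MN-NM$, and $M^*$ is the conjugate transpose.
- $\sigma_d(M)$ is the $d$-th singular value of $M$, and $\mathbb B_r$ is the closed ball of radius $r$ in $\mathbb R^{m\times d}$.
- "W.h.p." means with probability tending to one as $\beta\downarrow0$.

## 2 Problem formulation

### 2.1 Setup and preliminaries

The state equation of [7] is
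$$dX_t=\Big(BX_t+\bar B\,\mathbb E_0[X_t]+D\int a\,\pi_t(da)\Big)dt+\gamma\,dW_t+\gamma_0\,dW^0_t,$$
where $\mathbb E_0$ conditions on the common noise $W^0$. The policy $\pi_t$ is Gaussian with fixed covariance and mean $\theta(X_t-Z_t)+\zeta Z_t$, where $Z_t=\mathbb E_0[X_t]$ and $\theta,\zeta\in\mathbb R^{m\times d}$. Given cost matrices $\hat Q>0$ and $R>0$, put
$$\hat B=B+\bar B,\qquad A_\zeta=\hat B+D\zeta,\qquad Q_\zeta=\hat Q+\zeta^\top R\zeta .$$
Then $dZ_t=A_\zeta Z_t\,dt+\gamma_0\,dW^0_t$. Conditionally on $W^0$, the cost of [7] equals
$$J_1(\theta)+\int_0^\infty e^{-\beta t}Z_t^\top Q_\zeta Z_t\,dt+\upsilon(\lambda),$$
where $J_1(\theta)$ and the entropy term $\upsilon(\lambda)$ are deterministic. We therefore study the integral, whose expectation is denoted $J_2(\zeta)$.

**Assumption 2.1.** The pair $(\hat B,D)$ is controllable and $V:=\gamma_0\gamma_0^\top>0$.

This is assumed throughout. Without loss of generality, $\gamma_0$ is square and invertible.

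Let $\alpha(\zeta)$ be the largest real part of an eigenvalue of $A_\zeta$. For $\beta\ge0$, the stabilizing set is
$$\mathcal S_\beta=\{\zeta:\alpha(\zeta)<\beta/2\},$$
and $\zeta^*_\beta\in\mathcal S_\beta$ denotes the Riccati gain. For $\beta>0$, the cost $J_2$ is finite exactly on $\mathcal S_\beta$ and is minimized at $\zeta^*_\beta$.

### 2.2 Frozen common noise

Let $\mathbf W$ be a $d\times q$ matrix of independent Brownian motions, with one column per scenario. Fix $\xi\in\mathbb R^{d\times q}$ and set
$$\Phi_t=\xi+\gamma_0\mathbf W_t,\qquad \mathbf Z_t=\Phi_t+\int_0^tA_\zeta\mathbf Z_u\,du .$$
The *frozen cost* is
$$\mathcal J_{\beta,T}(\zeta)=\frac\beta q\int_0^Te^{-\beta t}\operatorname{tr}(\mathbf Z_t^\top Q_\zeta\mathbf Z_t)\,dt,\qquad \mathcal J_\beta:=\mathcal J_{\beta,\infty}\in[0,\infty].$$
If all columns of $\xi$ equal $\mathbb E[X_0]$, then $\mathbb E\mathcal J_\beta=\beta J_2$. Our results hold for any $\xi$.

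For finite $T$, the frozen cost is real analytic in $\zeta$. Its gradient can be approximated to any precision by finite differences of simulator outputs, without knowing the coefficients. We consider the PG flow and the PG algorithm
$$\frac{d\zeta_u}{du}=-\nabla\mathcal J_{\beta,T}(\zeta_u),\qquad \zeta_{[k+1]}=\zeta_{[k]}-\rho\nabla\mathcal J_{\beta,T}(\zeta_{[k]}).$$

The central object is the Gaussian analytic function
$$G(s)=s\int_0^\infty e^{-st}\Phi_t\,dt=\xi+\gamma_0\Gamma(s),\qquad \Gamma(s)=\int_0^\infty e^{-st}d\mathbf W_t,\qquad \operatorname{Re}s>0 .$$
Write $\mathcal R=(s-A_\zeta)^{-1}$. On the line $s=\beta/2+i\omega$, set
$$\nu_\beta(\omega)=\frac\beta qG(s)G(s)^*,\qquad \Psi(\omega)=\mathcal R^*Q_\zeta\mathcal R .$$

**Proposition 2.1.** Almost surely, the following hold for all $\beta>0$.

(i) $\mathcal J_\beta(\zeta)<\infty$ if and only if $\mathcal RG$ has no pole in $\{\operatorname{Re}s\ge\beta/2\}$. In that case
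$$\mathcal J_\beta(\zeta)=\mathcal I_\beta(\zeta):=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}(\Psi\nu_\beta)\,d\omega .\tag{2.1}$$

(ii) For each $\ell$, the sets $\{\mathcal J_{\beta,T}\le\ell\}$, $T\ge1$, are compact and decrease to $\{\mathcal J_\beta\le\ell\}$. In particular, they eventually lie in any open set containing $\{\mathcal J_\beta\le\ell\}$.

*Proof.* See Appendix A.1.

## 3 PG algorithm with at least $d+1$ scenarios

### 3.1 Gradient inequalities

**Proposition 3.1 (Full rank).** Let $q\ge d+1$. Almost surely, $G(s)$ has rank $d$ whenever $\operatorname{Re}s>0$, and $\{\mathcal J_\beta<\infty\}=\mathcal S_\beta$ for all $\beta>0$.

*Proof.* See Appendix A.2.

The usual proof of gradient domination relies on Lyapunov equations for the expected cost, which do not hold pathwise. Two inequalities replace it. The first applies at very high cost, including outside $\mathcal S_\beta$.

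**Proposition 3.2 (Gradient bound at high cost).** There are matrices $F,P_0$, depending only on $(\hat B,D)$, for which the following holds almost surely, for any $q\ge1$ and $\beta>0$. Let $\mathcal C$ be a compact set of gains such that $G(\mu)$ has rank $d$ at every eigenvalue $\mu$ of $A_\zeta$, $\zeta\in\mathcal C$, with $\operatorname{Re}\mu\ge\beta/2$. Then there are $\ell_2,T_2<\infty$ such that
$$-\nabla\mathcal J_{\beta,T}(\zeta):(F-\zeta P_0)\ \ge\ \tfrac12\min\big(T/2,\ \mathcal J_{\beta,T}(\zeta)^{1/(4d)}\big)\,\mathcal J_{\beta,T}(\zeta)$$
whenever $T\ge T_2$, $\zeta\in\mathcal C$ and $\mathcal J_{\beta,T}(\zeta)\ge\ell_2$.

*Proof.* See Appendix C.2.

The level $\ell_2$ depends on $\beta$ and on the paths. The second inequality reaches down to a deterministic level. It covers gains within distance $O(\beta)$ of instability, where the law of large numbers does not apply to the frozen cost.

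**Proposition 3.3 (Gradient bound near the boundary).** Let $q\ge d+1$, $r>0$ and $\kappa=1/(20d)$. There are deterministic $c,\ell_1>0$, independent of $\beta$, such that w.h.p.
$$\|\nabla\mathcal J_\beta(\zeta)\|\ge c\,\mathcal J_\beta(\zeta)^{1+\kappa}\quad\text{for all }\zeta\in\mathbb B_r\cap\mathcal S_\beta\text{ with }\mathcal J_\beta(\zeta)\ge\ell_1 .$$

*Proof.* See Appendix C.3.

### 3.2 Global convergence

**Theorem 3.1 (Stabilization).** Let $q\ge d+1$. Almost surely, for all $\beta,r_0>0$ and all sufficiently large $T$, the PG flow from every point of $\mathbb B_{r_0}$ converges to a gain in $\mathcal S_\beta$.

The discount gives each scenario an effective length $1/\beta$. With $q$ fixed, the large-sample regime is thus $\beta\downarrow0$.

**Theorem 3.2 (Global convergence and optimality).** Let $q\ge d+1$ and $r_0>0$. The following hold w.h.p.

(i) For all sufficiently large $T$, the cost $\mathcal J_{\beta,T}$ has a unique global minimizer $\hat\zeta_{\beta,T}$, and the PG flow from every point of $\mathbb B_{r_0}$ converges to it. For all sufficiently small $\rho$, so does the PG algorithm, at a linear rate.

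(ii) As $T\to\infty$, the gain $\hat\zeta_{\beta,T}$ converges to the unique minimizer $\hat\zeta_\beta$ of $\mathcal J_\beta$.

Moreover,
$$\|\hat\zeta_\beta-\zeta_\beta^*\|=O_{\mathbb P}(\sqrt\beta),\qquad \frac{J_2(\hat\zeta_\beta)}{J_2(\zeta^*_\beta)}=1+O_{\mathbb P}(\beta).$$

**Corollary 3.1 (One path).** Theorem 3.2, and Theorem 3.1 for each fixed $\beta$, remain true when the columns of $\mathbf W_t$ are $W^0_{t+k/\beta}-W^0_{k/\beta}$, $k=0,\dots,d$.

These results are proved in Appendices D.1–D.3.

**Remark 3.1.** The required horizon and step size depend on $\beta$, $r_0$ and the paths, and the step size also depends on $T$. We do not bound the number of iterations or the time discretization error.

## 4 PG algorithm with at most $d$ scenarios

**Theorem 4.1 (Destabilizing local minima).** Let $q\le d$.

(i) For every $\beta>0$, with positive probability some $\zeta\notin\mathcal S_\beta$ has $\mathcal J_\beta(\zeta)<\infty$. Almost surely, some $\zeta$ with $\alpha(\zeta)>0$ has $\mathcal J_\beta(\zeta)<\infty$ for all $\beta>0$.

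(ii) For every $\varepsilon>0$, there are a deterministic level $\ell$ and a deterministic compact set $\mathcal K\subset\{\alpha>0\}$ with the following property. For all small $\beta$, with probability at least $1-\varepsilon$, for all sufficiently large $T$:

- $\mathcal J_{\beta,T}$ has a local minimizer in $\mathcal K$ with value at most $\ell$;
- the PG flow from a nonempty open set of initial gains never leaves $\mathcal K$.

*Proof.* See Appendices A.3 and D.4.

For small $\beta$, the true cost $J_2$ is infinite throughout $\mathcal K$. To see the mechanism, suppose that $w^\top A_\zeta=\mu w^\top$ and $w^\top G(\mu)=0$ with $\mu>0$. Then, with the integral understood pathwise,
$$w^\top\mathbf Z_t=-\int_t^\infty e^{-\mu(u-t)}w^\top\gamma_0\,d\mathbf W_u .$$
On the training scenarios, the unstable mode follows the future noise and does not grow exponentially. Without noise, $G\equiv\xi$, and $d$ linearly independent initial states exclude such a cancellation. Noise raises the threshold by one.

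**Remark 4.1 (Finite populations).** Take $N\ge2$ agents in continuous time, replace $\mathbb E_0$ by the empirical mean, and freeze all noises and initial states in $q$ runs. Assume also that $(B,D)$ is controllable and $\gamma\gamma^\top>0$.

An orthogonal change of the agent index splits the cost into two frozen costs of the form above. The one for $\theta$ has $q(N-1)$ scenarios. The one for $\zeta$ has $q$ scenarios and covariance $V+\gamma\gamma^\top/N$. Conditionally on the initial states, our theorems apply to both. The joint threshold is therefore $q=d+1$ for every $N\ge2$.

**Remark 4.2.** The threshold concerns convergence from all initial gains in an arbitrary ball. From a given gain in $\mathcal S_0$, Lemmas B.2 and B.3 show that one scenario suffices w.h.p. For $d\ge2$ and $q\le d$, we do not determine the probability of success from a given unstable gain.

## 5 Examples

### 5.1 The global minimizer can be destabilizing

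Take $\hat B=D=\hat Q=R=\gamma_0=I$. By Lemmas B.2 and B.3, $\inf_{\mathcal S_\beta}\mathcal J_\beta\to d(1+\sqrt2)$ in probability.

Suppose that $w^\top G(\mu)=0$ for a unit vector $w$ and some $\mu\in[1,2]$. Choose $\zeta$ so that $A_\zeta=\mu ww^\top-\sqrt2(I-ww^\top)$. Proposition 2.1 and Lemma B.3 give
$$\mathcal J_\beta(\zeta)=(d-1)(1+\sqrt2)+\frac{1+(\mu-1)^2}{2\mu}+o_{\mathbb P}(1).$$
The fraction is at most $1/2$, so this gain beats every stabilizing gain in the limit. Such a pair $(\mu,w)$ always exists if $q<d$. It exists with positive probability if $q=d$, by Appendix A.3. Thus even exact minimization of the frozen cost is inconsistent below the threshold.

### 5.2 The scalar model

**Theorem 5.1.** Let $d=m=q=1$, and fix $\zeta_0$ with $\mu_0:=A_{\zeta_0}>0$. For $\beta<2\mu_0$, the probability that the PG flow from $\zeta_0$ ever enters $\mathcal S_\beta$ converges, as $T\to\infty$, to
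$$p_\beta=\mathbb P\big(G\text{ has no zero in }[\beta/2,\mu_0]\big).$$
As $\beta\downarrow0$, we have $p_\beta=\beta^{3/16+o(1)}$. If $\xi=0$, then $p_\beta\sim c_*(\beta/\mu_0)^{3/16}$ for a universal constant $c_*>0$.

*Proof.* See Appendix D.5.

With two scenarios the corresponding limit is $1$, by Theorem 3.1.

## Appendix A. Proofs of the results on the transform $G$

We work on the almost sure event where $\|\Phi_t\|\le C(1+t)$ and each column of $\Phi$ has dyadic quadratic variation $V$ on $[0,1]$. Brownian scaling gives the identity in law of processes
$$G_a(s):=\sqrt a\,G(as)\ \overset{\text{law}}{=}\ \sqrt a\,\xi+\gamma_0\Gamma(s),\qquad a>0.\tag{A.1}$$

### A.1 Proof of Proposition 2.1

(i) For large $\operatorname{Re}s$, the Laplace transform of $\mathbf Z$ is $\mathcal RG$. If the cost is finite, this transform is analytic on $\operatorname{Re}s>\beta/2$ and bounded there by $C(\operatorname{Re}s-\beta/2)^{-1/2}$. This excludes poles in the closed half-plane.

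Conversely, suppose there are no such poles. Then $\mathcal RG$ is bounded on compact subsets of the closed half-plane, and $\|\mathcal RG\|\le C\|G(s)/s\|$ for large $|s|$. The function $G(s)/s$ is the transform of $\Phi$, so it belongs to the Hardy space $H^2(\operatorname{Re}s>\beta/2)$. Hence $\mathcal RG$ does too. The Paley–Wiener and Plancherel theorems give finiteness and (2.1).

(ii) The sets are closed and nested, and monotone convergence identifies their intersection. Suppose that $\|\zeta_n\|\to\infty$ while $\mathcal J_{\beta,1}(\zeta_n)$ stays bounded. Then $\mathbf Z^n$ and $\zeta_n\mathbf Z^n$ are bounded in $L^2(0,1)$, so $\mathbf Z^n-\Phi$ is bounded in $W^{1,2}(0,1)$.

Along a subsequence, $e_n=\zeta_n/\|\zeta_n\|$ converges to some $e\ne0$, and $e_n\mathbf Z^n\to0$ in $L^2$. It follows that $e\Phi\in W^{1,2}(0,1)$. This contradicts $eVe^\top\ne0$. ∎

### A.2 Proof of Proposition 3.1

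**Lemma A.1.** Let $q\ge d+1$. Let $H$ be a real or complex $d\times q$ matrix with independent Gaussian rows, whose covariances as real vectors are at least $cI$. Then $\mathbb P(\sigma_d(H)\le\varepsilon)$ is at most $C\varepsilon^2$ in the real case and $C\varepsilon^4$ in the complex case, uniformly in the mean of $H$.

*Proof.* If $\sigma_d(H)\le\varepsilon$, some row is within $\sqrt d\,\varepsilon$ of the span of the others. Condition on the other rows, and project this row onto a two-dimensional subspace, real or complex, orthogonal to them. The projection has a bounded density on $\mathbb R^2$ or $\mathbb R^4$. ∎

For nonreal $s$, the real covariance of an entry of $\Gamma(s)$ has eigenvalues
$$\tfrac14\big(1/\operatorname{Re}s\pm1/|s|\big)>0.\tag{A.2}$$
Thus Lemma A.1 applies to $\gamma_0^{-1}G(s)$, locally uniformly off the real axis. Its real case applies locally uniformly on $(0,\infty)$.

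We use the covering argument of Bulinskaya's lemma. Cover a compact set off the real axis by an $\varepsilon$-net with $O(\varepsilon^{-2})$ points. If $G$ is $L$-Lipschitz on this set and loses rank in it, then $\sigma_d(G)\le L\varepsilon$ at a net point. This has probability $O(\varepsilon^2)$. For a compact real interval, the corresponding bound is $O(\varepsilon)$. Letting $\varepsilon\to0$ and then $L\to\infty$ proves the rank assertion.

If $\zeta\notin\mathcal S_\beta$, choose $w\ne0$ with $w^*A_\zeta=\mu w^*$ and $\operatorname{Re}\mu\ge\beta/2$. Then $w^*\mathcal RG=w^*G(s)/(s-\mu)$ has a pole at $\mu$. Proposition 2.1 completes the proof. ∎

### A.3 Proof of Theorem 4.1(i)

Appending independent columns reduces the problem to $q=d$.

*Step 1: gains with one unstable mode.* By pole placement, choose $\zeta_\circ$ such that $A_\circ=A_{\zeta_\circ}$ has eigenvalues $0,-1,\dots,-(d-1)$. Let $w_\circ$ be a unit left null vector of $A_\circ$. Controllability gives $D^\top w_\circ\ne0$. For unit $w$ near $w_\circ$, put
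$$b_w=\frac{D^\top w}{|D^\top w|^2},\qquad \zeta(\mu,w)=\zeta_\circ+b_ww^\top(\mu-A_\circ).$$
Then $w^\top A_{\zeta(\mu,w)}=\mu w^\top$. On the invariant hyperplane $w^\perp$, this matrix acts as $(I-Db_ww^\top)A_\circ$. The restriction does not depend on $\mu$, and it is Hurwitz for $w$ in a closed neighbourhood $\mathcal N$ of $w_\circ$.

If $\mu>0$, $w\in\mathcal N$ and $w^\top G(\mu)=0$, the residue of $\mathcal RG$ at the simple eigenvalue $\mu$ vanishes. Hence $\mathcal J_\beta(\zeta(\mu,w))<\infty$ for every $\beta>0$.

*Step 2: existence of such pairs.* On $[1,2]$, let
$$g(\mu)=I-w_\circ w_\circ^\top+(\mu-\tfrac32)w_\circ w_\circ^\top .$$
Fix a small $\delta>0$. If a continuous real matrix function is uniformly within $\delta$ of $g$, its determinant changes sign. At a zero $\mu$, a unit left null vector $w$ satisfies $|w^\top g(\mu)|\le\delta$, so $w$ or $-w$ lies in $\mathcal N$. Therefore $\|G_a-g\|_\infty<\delta$ provides a pair as in Step 1 with $\mu\in[a,2a]$.

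The Gaussian process $\Gamma$ has full support in $C([1,2];\mathbb R^{d\times d})$. Indeed, a signed measure that annihilates it almost surely has zero Laplace transform, and so vanishes. By (A.1), $\mathbb P(\|G_a-g\|_\infty<\delta)>0$ for every $a$. Taking $a=\beta$ proves the first assertion.

By (A.1) and the reverse Fatou lemma, the event $\{\liminf_n\|G_{1/n}-g\|_\infty\le\delta/2\}$ has positive probability. The increments of $\mathbf W$ on a bounded interval contribute $O(n^{-1/2})$ to $G_{1/n}$, so this is a tail event. Kolmogorov's zero–one law proves the second assertion. ∎

## Appendix B. Estimates for a small discount rate

In this appendix, constants are deterministic and independent of $\beta\le1$.

**Lemma B.1.** Fix $\Omega>0$, and partition $[-\Omega,\Omega]$ into intervals of equal length $\eta\asymp\beta^{0.9}$.

(i) For $f\in L^1\cap L^2(\mathbb R)$ and $p<\infty$,
$$\Big\|\int f\,(\nu_\beta-V)\,d\omega\Big\|_{L^p(\mathbb P)}\le C_p\sqrt\beta\,(\|f\|_1+\|f\|_2).$$

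(ii) W.h.p., for every interval $I$ of the partition and every complex $d\times d$ matrix polynomial $\mathsf p(\omega)$ of degree at most $2d$,
$$c\int_I\|\mathsf p\|^2\le\int_I\operatorname{tr}(\mathsf p\,\nu_\beta\,\mathsf p^*)\le C\int_I\|\mathsf p\|^2 .$$

(iii) If $q\ge d+1$, then w.h.p. all eigenvalues of $\nu_\beta(\omega)$ lie in $[\beta^{0.7},\beta^{-0.02}]$ for all $|\omega|\le\Omega$.

*Proof.* (i) By the triangle inequality, it suffices to treat one column. The terms involving $\xi$ are $O(\sqrt\beta)$ in $L^2(\mathbb P)$, uniformly in $\omega$. The remaining term has mean $V$. By Wick's formula, the covariance of its entries at $\omega$ and $\omega'$ is bounded by
$$C\sum_\pm\frac{\beta^2}{\beta^2+(\omega\pm\omega')^2}.$$
This kernel has integral $O(\beta)$ in each variable, so Schur's test gives the case $p=2$. Gaussian hypercontractivity for polynomials of degree two gives all $p$.

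(ii) Let $\omega_I$ be the left endpoint of $I$. Apply (i) with $p=20$ to
$$f=\eta^{-1}\big((\omega-\omega_I)/\eta\big)^j\mathbf 1_I,\qquad 0\le j\le4d.$$
Each integral exceeds a given positive constant with probability $O(\beta)$, and there are $O(\beta^{-0.9})$ intervals. Thus all these moments of $\nu_\beta-V$ tend to zero uniformly, in probability. Rescale $I$ to $[0,1]$ and use the equivalence of norms on polynomials of bounded degree.

(iii) Put $H(x)=G_\beta(\frac12+ix)$, so that $q\,\nu_\beta(\beta x)=H(x)H(x)^*$. By (A.1) and the Sobolev inequality, the suprema of $\|H\|+\|H'\|$ over unit intervals have uniformly bounded moments of each order. Hence w.h.p. $\|H\|+\|H'\|\le\beta^{-0.01}$ on $|x|\le\Omega/\beta$. This gives the upper bound.

On $1\le|x|\le\Omega/\beta$, take a grid of mesh $\beta^{0.36}$. By (A.2) and Lemma A.1, the probability that $\sigma_d(H)\le(\sqrt q+1)\beta^{0.35}$ at some grid point is $O(\beta^{-1.36}\beta^{1.4})\to0$. The derivative bound then gives $\sigma_d(H)\ge\sqrt q\,\beta^{0.35}$ on this whole range.

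On $|x|\le1$, the minimum of $\sigma_d(\gamma_0\Gamma(\frac12+ix))$ is almost surely positive by Proposition 3.1. The lower bound there follows from (A.1). ∎

Let $\mathcal H$ be the open set of gains for which $A_\zeta$ has no eigenvalue on the imaginary axis. It is the disjoint union of the open sets $\mathcal S_0$ and $\mathcal H\cap\{\alpha>0\}$.

**Lemma B.2.** For all $q\ge1$ and $\ell>0$, there is a deterministic compact set $\mathcal K_\ell\subset\mathcal H$ that contains $\{\mathcal J_\beta\le\ell\}$ w.h.p.

*Proof.* Suppose $\mathcal J_\beta(\zeta)\le\ell$, and let $z=\mathcal RG$ on the line $s=\beta/2+i\omega$. Then
$$\frac\beta q\int(\|z\|^2+\|\zeta z\|^2)\,d\omega\le C\ell,\qquad G=sz-\hat Bz-D\zeta z.$$
Fix $\Omega\ge1$. By Lemma B.1(i), $\int_{-\Omega}^\Omega\nu_\beta\ge\Omega V$ w.h.p. If $\|\zeta\|\ge\Omega$, then
$$\frac{\|\zeta G\|}{\|\zeta\|}\le C(\|z\|+\|\zeta z\|)\qquad(|\omega|\le\Omega),$$
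with $C$ independent of $\Omega$. Squaring and integrating gives $\Omega\le C\ell$. Choosing $\Omega$ large therefore forces $\|\zeta\|<\Omega$, and the spectrum of $A_\zeta$ lies in a fixed disc.

Cover the imaginary parts of this disc by finitely many intervals $I$ of length $\delta$. W.h.p., $\int_I\nu_\beta\ge\delta V/2$ for each of them. Suppose that $\beta\le\delta$ and $w^*A_\zeta=\mu w^*$, with $|w|=1$, $|\operatorname{Re}\mu|\le\delta$ and $\operatorname{Im}\mu\in I$. Squaring $w^*G=(s-\mu)w^*z$ and integrating over $I$ gives $\delta\le C\delta^2\ell$. This is impossible for small $\delta$. ∎

For $\zeta\in\mathcal H$, define
$$\mathcal E(\zeta)=\frac1{2\pi}\int\|Q_\zeta^{1/2}(i\omega-A_\zeta)^{-1}\gamma_0\|^2\,d\omega .$$

**Lemma B.3.** For every compact $\mathcal K\subset\mathcal H$, we have $\|\mathcal I_\beta-\mathcal E\|_{C^2(\mathcal K)}=O_{\mathbb P}(\sqrt\beta)$. The only critical point of $\mathcal E$ in $\mathcal S_0$ is $\zeta_0^*$. It minimizes $\mathcal E$ on $\mathcal S_0$, and the Hessian there is positive definite.

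*Proof.* Near $\mathcal K$ and for small $\beta$, every $\zeta$-derivative of $\Psi$ is $O((1+\omega^2)^{-1})$. It differs from its value at $\beta=0$ by $O(\beta(1+\omega^2)^{-1})$. By Lemma B.1(i), every derivative of $\mathcal I_\beta-\mathcal E$ is $O(\sqrt\beta)$ in $L^2(\mathbb P)$, uniformly near $\mathcal K$. Sobolev embedding in $\zeta$ proves the first claim.

On $\mathcal S_0$, the function $\mathcal E$ is the classical undiscounted LQ cost $\Lambda_\zeta:V$, where $A_\zeta^\top\Lambda_\zeta+\Lambda_\zeta A_\zeta+Q_\zeta=0$. Its gradient is $2(R\zeta+D^\top\Lambda_\zeta)\Sigma_\zeta$, where $\Sigma_\zeta>0$ is the stationary covariance. At a critical point, $\Lambda_\zeta$ is therefore the stabilizing Riccati solution, and $\zeta$ is the optimal gain $\zeta_0^*$. The derivative of $\Lambda_\zeta$ vanishes there, so the Hessian is $v\mapsto2\operatorname{tr}(v^\top Rv\,\Sigma_{\zeta_0^*})$. ∎

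## Appendix C. Proofs of the gradient inequalities

### C.1 Auxiliary result

Up to an infinitesimal similarity, feedback can produce any variation of the closed-loop matrix.

**Lemma C.1.** (i) There are $F,P_0$ such that $D(F-\zeta P_0)=[P_0,A_\zeta]-I$ for all $\zeta$.

(ii) For $\zeta\in\mathbb B_r$ and $E\in\mathbb R^{d\times d}$, there are $v,P$ with $Dv=E+[P,A_\zeta]$ and $\|v\|+\|P\|\le C_r\|E\|$.

*Proof.* (i) Brunovský's theorem [2] provides a gain $\zeta_1$ and a basis with the following properties. The matrix $A_{\zeta_1}$ is a direct sum of shifts $S$, with $Se_1=0$ and $Se_{j+1}=e_j$. The range of $D$ is spanned by the last basis vectors of the blocks.

On a block of size $n$, set $P_0e_j=-je_{j+1}$ for $j<n$ and $P_0e_n=0$. Then $[P_0,S]-I=-ne_ne_n^\top$. Hence $P_0D=0$ and $[P_0,A_{\zeta_1}]-I=DF_1$ for some $F_1$. Take $F=F_1+\zeta_1P_0$.

(ii) Suppose that $\operatorname{tr}(M\,\cdot)$ annihilates the range of $(v,P)\mapsto Dv-[P,A_\zeta]$. Then $MD=0$ and $MA_\zeta=A_\zeta M$. Thus $MA_\zeta^kD=0$ for all $k$, and $M=0$. The map is therefore onto, and compactness bounds its right inverse on $\mathbb B_r$. ∎

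We will also use the identity $\mathcal R[P,A_\zeta]\mathcal R=[P,\mathcal R]$.

### C.2 Proof of Proposition 3.2

Here constants may depend on $\beta$ and the paths, but not on $t$ or $T$. By compactness, it suffices to work near one $\bar\zeta\in\mathcal C$. Write $A=A_\zeta$ and $\mathcal J=\mathcal J_{\beta,T}(\zeta)$.

*Step 1: separating the growing modes.* Choose $a\in(0,\beta/2)$ such that no eigenvalue of $A_{\bar\zeta}$ has real part in $[a,\beta/2)$. Fix a contour in $\{\operatorname{Re}s>a\}$ enclosing the eigenvalues in that half-plane. For $\zeta$ in a small complex neighbourhood of $\bar\zeta$, put
$$\langle h\rangle=\frac1{2\pi i}\oint\mathcal R(s)h(s)\,ds,\qquad \Pi=\langle I\rangle,\qquad U=\langle G\rangle=A\int_0^\infty e^{-uA}\Pi\Phi_u\,du .$$
The functional calculus gives $\langle e^{ts}h\rangle=e^{tA}\langle h\rangle$. For $t\ge0$, it also gives $\|e^{tA}(I-\Pi)\|\le Ce^{at}$ and $\|e^{-tA}\Pi\|\le Ce^{-at}$. By variation of constants, $\mathbf Z_t=e^{tA}U+\Delta_t$, where
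$$\Delta_t=\Phi_t+A\int_0^te^{(t-u)A}(I-\Pi)\Phi_u\,du-A\int_t^\infty e^{(t-u)A}\Pi\Phi_u\,du .$$
Hence $\Delta_t=O(e^{at})$. By Cauchy's estimates, the same holds for its $\zeta$-derivatives.

For $\bar\zeta\in\mathcal S_\beta$ we have $\Pi=0$, so this argument also shows that
$$\mathcal J_{\beta,T}\to\mathcal J_\beta\quad\text{in }C^2_{\rm loc}(\mathcal S_\beta)\text{ as }T\to\infty.\tag{C.1}$$

*Step 2: every growing mode is excited.* At $\bar\zeta$, the block matrix $(U,AU,\dots,A^{d-1}U,\,I-\Pi)$ has rank $d$. Otherwise its left kernel, which is $A$-invariant, would contain a left eigenvector $w^*$ with $w^*\Pi=w^*$. Its eigenvalue $\mu$ would satisfy $\operatorname{Re}\mu\ge\beta/2$ and $0=w^*U=w^*G(\mu)$, contrary to the hypothesis.

The block matrix thus has a bounded right inverse near $\bar\zeta$. Multiplying by $e^{tA}$ gives $\|e^{tA}\|\le C(\|e^{tA}U\|+e^{at})$. With Step 1, we obtain
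$$\|e^{tA}\|\le C(\|\mathbf Z_t\|+e^{at}),\qquad \|\mathbf Z_t\|\le C(\|e^{tA}\|+e^{at}).\tag{C.2}$$

*Step 3: shifting the spectrum.* Let a dot denote differentiation in the direction $F-\zeta P_0$. Lemma C.1(i) gives $\dot{\mathcal R}=[P_0,\mathcal R]+\partial_s\mathcal R$. Integration by parts along the contour shows that the derivative of $e^{tA}U=\langle e^{ts}G\rangle$ is
$$(P_0-t)e^{tA}U-e^{tA}\langle P_0G+G'\rangle .$$
By (C.2), $\|\dot{\mathbf Z}_t+t\mathbf Z_t\|\le C(\|\mathbf Z_t\|+(1+t)e^{at})$. Write $\mathcal J=\int_0^Tc_t\,dt$, where $c_t$ is the discounted running cost. Then
$$\dot c_t\le(C-2t)c_t+C(1+t)^2e^{(2a-\beta)t},$$
and integration gives
$$-\dot{\mathcal J}\ge2\int_0^Ttc_t\,dt-C(1+\mathcal J).\tag{C.3}$$

*Step 4: a large cost is incurred late.* The Schur form of $A$ gives
$$e^{\alpha(\zeta)t}\le\|e^{tA}\|\le C(1+t)^{d-1}e^{\alpha(\zeta)t}.$$
Put $b=\max(2\alpha(\zeta)-\beta,0)$ and $\tau=\min(T/2,\mathcal J^{1/(4d)})$, and assume $\tau\ge1$. The first inequality in (C.2), squared, discounted and integrated over $[T-1,T]$, gives $e^{bT}\le C\mathcal J$. The second gives
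$$\int_0^\tau c_t\,dt\le C\tau^{2d-1}e^{bT/2}\le C\mathcal J^{1-1/(4d)} .$$
For large $\mathcal J$, this is at most $\mathcal J/2$. Then (C.3) yields $-\dot{\mathcal J}\ge(\tau-C)\mathcal J$, which is at least $\tau\mathcal J/2$ once $T$ and $\mathcal J$ are large. ∎

### C.3 Proof of Proposition 3.3

Here constants are deterministic and uniform over $\beta\le1$ and $\zeta\in\mathbb B_r\cap\mathcal S_\beta$. Integrals are in $\omega$, with $s=\beta/2+i\omega$. Set
$$L=\int\|\mathcal R\|^2,\qquad I_2=\int\|\mathcal R\|^2\operatorname{tr}\nu_\beta,\qquad I_4=\int\operatorname{tr}(\Psi\nu_\beta\Psi).$$

*Step 1: a direction that decreases $\Psi$ at all frequencies.* Let $\Sigma>0$ solve
$$(A_\zeta-\beta/2)\Sigma+\Sigma(A_\zeta-\beta/2)^\top+I=0.$$
Then $\operatorname{tr}\Sigma=L/(2\pi)$ and $\mathcal R\Sigma+\Sigma\mathcal R^*=\mathcal R\mathcal R^*$.

Apply Lemma C.1(ii) to the bounded matrix $E=-\Sigma Q_\zeta/L$. In the resulting bounded direction $v$, we have $\dot{\mathcal R}=\mathcal RE\mathcal R+[P,\mathcal R]$. Hence
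$$\dot\Psi=-\frac1L\mathcal R^*Q_\zeta(\mathcal R\Sigma+\Sigma\mathcal R^*)Q_\zeta\mathcal R+O(\|\mathcal R\|^2)=-\frac{\Psi^2}L+O(\|\mathcal R\|^2).$$
Differentiating (2.1) gives
$$C\|\nabla\mathcal J_\beta\|\ge I_4/L-CI_2 .\tag{C.4}$$
We also have $\mathcal J_\beta\le CI_2$.

*Step 2: upper bounds.* Choose $\Omega$ such that $\|\mathcal R\|^2\le C/(1+\omega^2)$ for $|\omega|\ge\Omega$. We work on the event where Lemma B.1(ii) and (iii) hold and $\int(1+\omega^2)^{-1}\operatorname{tr}\nu_\beta\le C$. This event occurs w.h.p. and does not depend on $\zeta$.

Call an interval of the partition *bad* if it is within $\eta$ of the imaginary part of an eigenvalue of $A_\zeta$, and *good* otherwise. The bad intervals have total length at most $4d\eta$. Let $L_b$ and $L_g$ be the integrals of $\|\mathcal R\|^2$ over the bad and good intervals, and put
$$y=\max(L_g,\ \beta^{-0.02}L_b).$$

On a good interval, the modulus of $\chi=\det(s-A_\zeta)$ varies by a factor of at most $2^d$. Both $\chi\mathcal R$ and $|\chi|^2\Psi$ are polynomials in $\omega$ of degree at most $2d$. Apply Lemma B.1(ii) to the entries of the first and to the second. On each good interval, this gives
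$$\int_I\|\mathcal R\|^2\operatorname{tr}\nu_\beta\le C\int_I\|\mathcal R\|^2,\qquad \int_I\operatorname{tr}(\Psi\nu_\beta\Psi)\ge c\int_I\|\mathcal R\|^4 .$$
Using Lemma B.1(iii) on the bad intervals, we conclude that
$$L+I_2\le C(1+y),\qquad I_4\ge c\int_{\rm good}\|\mathcal R\|^4+c\beta^{0.7}\int_{\rm bad}\|\mathcal R\|^4 .\tag{C.5}$$

*Step 3: a large resolvent is concentrated.* Let $S\subset[-\Omega,\Omega]$ be measurable with $L_S:=\int_S\|\mathcal R\|^2>0$. The subset where $\|\mathcal R\|^2\ge L_S/(4\Omega)$ carries at least half of $L_S$. Cramer's rule gives $\|\mathcal R\|\le C\operatorname{dist}(\omega,\operatorname{Im}\operatorname{spec}A_\zeta)^{-d}$, so this subset has measure at most $CL_S^{-1/(2d)}$. By the Cauchy–Schwarz inequality,
$$\int_S\|\mathcal R\|^4\ge cL_S^{2+1/(2d)}.\tag{C.6}$$
On the bad set, Cauchy–Schwarz also gives the lower bound $cL_b^2/\eta$. Combining it with (C.6),
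$$\beta^{0.7}\int_{\rm bad}\|\mathcal R\|^4\ge c\beta^{0.7}\Big(\frac{L_b^2}\eta\Big)^{0.9}\big(L_b^{2+1/(2d)}\big)^{0.1}\ge c\beta^{-0.11}L_b^{2+\kappa}\ge c(\beta^{-0.02}L_b)^{2+\kappa}.$$
Together with (C.6) on the good set, this proves $I_4\ge cy^{2+\kappa}$ whenever $y\ge1$.

Finally, $\mathcal J_\beta\le C(1+y)$, so a large cost forces $y$ to be large. Then (C.4) and (C.5) give $\|\nabla\mathcal J_\beta\|\ge cy^{1+\kappa}\ge c'\mathcal J_\beta^{1+\kappa}$. ∎

## Appendix D. Proofs of the main results

### D.1 Proof of Theorem 3.1

The initial cost can be exponentially large in $T$. We first show that the flow still reaches a fixed level inside a deterministic ball.

Choose $C_0$ with $\|F-\zeta P_0\|\le C_0(1+\|\zeta\|)$, and put $a_0=1+2\max_{\mathbb B_{r_0}}\|A_\zeta\|$. For large $T$, Gronwall's lemma gives $\mathcal J_{\beta,T}\le e^{a_0T}$ on $\mathbb B_{r_0}$. Define $r_1$ by
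$$\log(1+r_1)=\log(1+r_0)+4C_0a_0+1 .$$
By Proposition 3.1, we may apply Proposition 3.2 to $\mathcal C=\mathbb B_{r_1}$. Enlarge $\ell_2\ge1$ so that $8dC_0\ell_2^{-1/(4d)}<1$.

Write $j(u)=\mathcal J_{\beta,T}(\zeta_u)$, so that $j'=-\|\nabla\mathcal J_{\beta,T}\|^2$. While $\zeta_u\in\mathbb B_{r_1}$ and $j\ge\ell_2$,
$$\frac d{du}\log(1+\|\zeta_u\|)\le\frac{-j'}{(1+\|\zeta_u\|)\|\nabla\mathcal J_{\beta,T}\|}\le2C_0\Big(\frac2T+j^{-1/(4d)}\Big)\frac{-j'}j .$$
The right side has integral at most $4C_0a_0+8dC_0\ell_2^{-1/(4d)}$. Hence the flow cannot reach $\partial\mathbb B_{r_1}$ during this period. The gradient is also bounded below during this period, so
$$\text{the flow reaches }\{\mathcal J_{\beta,T}\le\ell_2\}\text{ in finite time, without leaving }\mathbb B_{r_1}.\tag{D.1}$$

For large $T$, this level set is a compact subset of $\mathcal S_\beta$, by Propositions 2.1(ii) and 3.1. The flow stays in it. By Łojasiewicz's theorem, a bounded gradient trajectory of a real analytic function converges. ∎

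### D.2 Proof of Theorem 3.2

*Step 1: reaching a deterministic level.* The radius $r_1$ does not depend on $\beta$. Take $c,\ell_1$ from Proposition 3.3 with $r=r_1+2$, and work on the event of that proposition. Choose a deterministic $\ell\ge\ell_1$ with $2/(c\kappa\ell^\kappa)\le1$.

For large $T$, the sets $\{\mathcal J_{\beta,T}\le\ell_2\}$ lie in one compact subset of $\mathcal S_\beta$. Since $\mathcal J_{\beta,T}\le\mathcal J_\beta$, the convergence (C.1) gives, for large $T$,
$$\|\nabla\mathcal J_{\beta,T}\|\ge\tfrac c2\mathcal J_{\beta,T}^{1+\kappa}\quad\text{on }\mathbb B_r\cap\{\ell\le\mathcal J_{\beta,T}\le\ell_2\}.$$
A flow line in this region has length at most $\int_\ell^\infty\frac2cj^{-1-\kappa}dj\le1$. By (D.1), every flow line from $\mathbb B_{r_0}$ therefore reaches $\{\mathcal J_{\beta,T}\le\ell\}$ in finite time.

*Step 2: the landscape below this level.* By Lemma B.2 and Proposition 3.1, w.h.p. the set $\{\mathcal J_\beta\le\ell\}$ lies in $\mathcal K_\ell\cap\mathcal S_\beta$. For small $\beta$, this equals the compact set $\mathcal K_\ell\cap\mathcal S_0$. Choose a bounded open set $\mathcal O$ containing it and $\zeta_0^*$, with closure in $\mathcal S_0$.

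The only critical point of $\mathcal E$ in $\overline{\mathcal O}$ is a nondegenerate minimum. Hence, for small $\delta$, any function within $\delta$ of $\mathcal E$ in $C^2(\overline{\mathcal O})$ has exactly one critical point in $\mathcal O$. That point has a positive definite Hessian and lies within $C\delta$ of $\zeta_0^*$. By Lemma B.3 and (C.1), this applies w.h.p. to $\mathcal J_\beta$, and to $\mathcal J_{\beta,T}$ for large $T$.

By Proposition 2.1(ii) and Step 1, the level sets of these functions at height $\ell$ are nonempty compact subsets of $\mathcal O$. Their critical points in $\mathcal O$ are therefore their unique global minimizers, and the flow converges to $\hat\zeta_{\beta,T}$. The convergence (C.1) gives $\hat\zeta_{\beta,T}\to\hat\zeta_\beta$.

*Step 3: the discrete algorithm.* Take a closed ball around $\hat\zeta_{\beta,T}$ on which the Hessian is positive definite. For small $\rho$, the PG update is a contraction of this ball. Every flow line from $\mathbb B_{r_0}$ enters its interior. By compactness of $\mathbb B_{r_0}$ and convergence of Euler's method on bounded time intervals, so do the iterates, for all sufficiently small $\rho$.

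*Step 4: the error.* Step 2 and Lemma B.3 give $\hat\zeta_\beta-\zeta_0^*=O_{\mathbb P}(\sqrt\beta)$. The implicit function theorem for the Riccati equation gives $\zeta^*_\beta-\zeta_0^*=O(\beta)$. The function $\beta J_2$ extends smoothly in $(\beta,\zeta)$ near $(0,\zeta_0^*)$, is positive there, and is stationary in $\zeta$ at $\zeta_\beta^*$. Taylor's formula gives the relative excess cost. ∎

### D.3 Proof of Corollary 3.1

In the proofs of Theorems 3.1 and 3.2, independence of the columns was used only to check the covariance hypothesis of Lemma A.1. The rows are still independent. By Brownian scaling, it suffices to check the hypothesis for $\beta=1$.

If $\Gamma_k$ is the $k$-th column of $\Gamma$, then
$$\Gamma_k(s)-e^{-s}\Gamma_{k+1}(s)=\int_k^{k+1}e^{-s(t-k)}dW^0_t,\qquad k<d.$$
These vectors and $\Gamma_d(s)$ are independent. The triangular transformation and its inverse are bounded on $\operatorname{Re}s>0$.

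Each coordinate of $\int_0^1e^{-st}dW^0_t$ has positive variance for real $s$, and nonsingular real covariance for nonreal $s$. On $s=\frac12+ix$ with $|x|\ge1$, this covariance is bounded below, by continuity and the Riemann–Lebesgue lemma. These are the bounds needed in Appendix A.2 and Lemma B.1(iii). ∎

### D.4 Proof of Theorem 4.1(ii)

Appendix A.3 almost surely produces a gain $\zeta'\in\mathcal H\cap\{\alpha>0\}$ whose frozen cost is finite for all $\beta$. Choose a deterministic compact set $\mathcal K'\subset\mathcal H\cap\{\alpha>0\}$ that contains such a gain with probability at least $1-\varepsilon/2$. Put $\ell=1+\max_{\mathcal K'}\mathcal E$. Let $\mathcal K''\subset\mathcal H$ be a compact neighbourhood of $\mathcal K_\ell$, and set $\mathcal K=\mathcal K''\cap\{\alpha>0\}$. This set is compact.

For small $\beta$, formula (2.1) and Lemmas B.2 and B.3 show that, with probability at least $1-\varepsilon$,
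$$\mathcal J_\beta(\zeta')<\ell\qquad\text{and}\qquad\{\mathcal J_\beta\le\ell\}\subset\mathcal K_\ell .$$
Proposition 2.1(ii) then gives $\{\mathcal J_{\beta,T}\le\ell\}\subset\mathcal K''$ for large $T$. This level set does not meet $\{\alpha=0\}$.

Its part in $\{\alpha>0\}$ is therefore compact, contained in $\mathcal K$, and invariant under the flow. It contains a neighbourhood of $\zeta'$. A minimizer of $\mathcal J_{\beta,T}$ on this part has value below $\ell$, so it is an interior point and hence a local minimizer. ∎

### D.5 Proof of Theorem 5.1

*Step 1: reduction to the zeros of $G$.* Use $\mu=A_\zeta$ as the coordinate, and put $I=[\beta/2,\mu_0]$. Almost surely $G(\beta/2)\ne0$, so $\mathcal J_\beta(\beta/2)=\infty$.

If $G(\mu_1)=0$ for some $\mu_1\in I$, then $\mathcal J_\beta(\mu_1)<\infty$. Hence $\mathcal J_{\beta,T}(\mu_1)<\mathcal J_{\beta,T}(\beta/2)$ for large $T$. To enter $\mathcal S_\beta$, the flow would have to visit $\mu_1$ and later $\beta/2$. This is impossible because the cost is nonincreasing along the flow.

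If $G$ has no zero in $I$, Proposition 3.2 applies with $\mathcal C=I$, and Proposition 2.1 gives $\mathcal J_{\beta,T}>\ell_2$ on $I$ for large $T$. Here $D(F-\zeta P_0)=-1$, so $\partial_\mu\mathcal J_{\beta,T}>0$ on $I$. The flow therefore crosses $\beta/2$. Dominated convergence identifies the limit $p_\beta$.

*Step 2: the case $\xi=0$.* Let $f(x)=\sum_{n\ge0}a_nx^n$ have independent standard real Gaussian coefficients. FitzGerald, Tribe and Zaboronski [6, Section 3.1] prove that, for a constant $c>0$,
$$\mathbb P\big(f\text{ has no zero in }[-1+2\varepsilon,1-2\varepsilon]\big)\sim c\,\varepsilon^{3/8}\qquad(\varepsilon\downarrow0).$$
The processes $\Gamma(\mu)$ and $\frac{\sqrt2}{1+\mu}f\big(\frac{1-\mu}{1+\mu}\big)$ have the same covariance $1/(\mu+\mu')$. By (A.1), $p_\beta$ depends only on the ratio of the endpoints of $I$. The displayed interval corresponds to the ratio $((1-\varepsilon)/\varepsilon)^2$. Setting this equal to $2\mu_0/\beta$ gives $p_\beta\sim c\,(\beta/(2\mu_0))^{3/16}$.

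*Step 3: general $\xi$.* We remove the drift by the argument of Aurzada and Dereich [1]. By scaling and symmetry, take $\gamma_0=1$ and $\xi\ge0$. Let $\pi_\beta=\mathbb P(\Gamma>0\text{ on }I)$, which is half the probability in Step 2.

The function $h(\mu)=2\xi\mu_0/(\mu+\mu_0)$ is at least $\xi$ on $I$. It is the Laplace transform of an $L^2$ function that does not depend on $\beta$. Symmetry, the Cameron–Martin formula and Hölder's inequality give, for every $\delta\in(0,1)$,
$$\pi_\beta\le p_\beta\le2\,\mathbb P(\Gamma+h>0\text{ on }I)\le C_\delta\,\pi_\beta^{1-\delta}.$$
Hence $p_\beta=\beta^{3/16+o(1)}$. ∎
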